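\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{{\rm op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\small

\title{\bf Curvature of random marginals and a quotient of subspace theorem for log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
We prove pointwise second order estimates for random marginals of proportional dimension of an isotropic log-concave measure on $\R^n$.
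Fix $0<\delta<1$ and let $n$ be large.
With probability at least $1-e^{-n}$, the potential of a marginal of dimension at most $(1-\delta)n$ has Hessian bounded by a constant $C_\delta$ on a convex set which contains a ball of radius $c_\delta\sqrt n$ and carries all but $e^{-n}$ of the mass.
Suppose next that the dimension is at most $c\eps^2n$, and condition on a typical value of the projection onto a random orthogonal subspace of dimension $\lfloor n/2\rfloor$.
Outside an event of probability $Ce^{-c\eps^2n}$, the Hessian is then a fixed scalar matrix, up to a factor $1\pm\eps$, on a ball carrying almost all the mass.
Up to an error $Ce^{-c\eps^2n}$ in total variation, the conditional law is a $(1+\eps)$-bi-Lipschitz image of a Gaussian measure.
This is a counterpart for measures of Milman's quotient of subspace theorem.
Both results rest on a Plancherel type inequality, of optimal order, for the largest curvature of the marginals of a smooth log-concave function.
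\end{abstract}

\section{Introduction}\label{section:1}

A random projection of proportional dimension removes the thin directions of an isotropic convex body $K\subseteq\R^n$.
Using negative moments of the support function, Hmadi and Liakopoulos~\cite[Theorem~1.3]{HL} showed that, if $k\ls(1-\delta)n$, a Haar-distributed $F\in G_{n,k}$ satisfies
\begin{equation}\label{eq:inradius}
 P_FK\supseteq c_\delta\sqrt n\,B_F
\end{equation}
with probability at least $1-e^{-n}$.
An inclusion of this kind is one half of V.~Milman's quotient of subspace theorem~\cite{Milman}, according to which every symmetric convex body has an almost ellipsoidal section of a projection of proportional dimension; see~\cite{MY} for a random version.

These results describe the support of the projected measure.
The measure itself is the subject of Klartag's central limit theorem~\cite{K1,K2}, and Eldan and Klartag~\cite{EK} proved that the density of a typical marginal of dimension $n^c$ is pointwise close to the Gaussian density on a large ball.
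Here we ask how much Gaussian structure remains in the dimensions of \eqref{eq:inradius}.
We shall see that the same two operations, a projection and a section, give a measure whose potential is almost quadratic in the $C^2$ sense.

A random vector is called isotropic if it has mean zero and identity covariance.
For a subspace $E$ we write $I_E$ for its identity operator and $G_E$ for a standard Gaussian vector in $E$.
Our main result is the following.

\begin{theorem}\label{th:qs}
Let $X$ be an isotropic log-concave random vector in $\R^n$, let $0<\eps<1$ and let $1\ls k\ls c\eps^2n$.
Let $(E,Z)$ be a Haar-distributed pair of orthogonal subspaces of dimensions $k$ and $\lfloor n/2\rfloor$.
Draw $z\in Z$ from the law of $P_ZX$, and let $e^{-U}$ be the conditional density of $P_EX$ given $P_ZX=z$.
With probability at least $1-Ce^{-c\eps^2n}$ over $(E,Z,z)$, there is $\lambda\in[c,C]$ with the following properties.
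\begin{enumerate}
\item[{\rm(i)}] There is a ball $B\subseteq E$ of radius at least $c\eps\sqrt n$, with $\int_Be^{-U}\gr1-Ce^{-c\eps^2n}$, on which $U$ is of class $C^2$ and
$$ (1-\eps)\lambda I_E\preceq\nabla^2U(x)\preceq(1+\eps)\lambda I_E\qquad\text{for every }x\in B. $$
\item[{\rm(ii)}] There is a bijection $T:E\to E$, with $T$ and $T^{-1}$ both $(1+\eps)$-Lipschitz, such that the total variation distance between $e^{-U}dx$ and the law of $T(\lambda^{-1/2}G_E)$ is at most $Ce^{-c\eps^2n}$.
\end{enumerate}
Here $c,C>0$ are absolute constants.
\end{theorem}

Some error in (ii) is unavoidable, since $X$ may be bounded.
The conditioning is needed as well: Example~\ref{ex:conditioning} shows that, in high dimensions, no marginal of proportional dimension of the product exponential measure satisfies (ii).
The theorem concerns typical $z$ and makes no assertion about a prescribed value such as $z=0$.

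The principal step is an upper bound for the Hessian.
It requires no conditioning and no special position, and it holds in every proportional codimension.
For an integrable function $f$ and a subspace $F$ put
$$ f_F(x)=\int_{x+F^\perp}f(y)\,dy,\qquad x\in F. $$
If $f$ is the indicator function of $K$, this is the section function $|K\cap(x+F^\perp)|$.
We identify $f_F$ with its continuous version whenever one exists.

\begin{theorem}\label{th:curvature}
For every $0<\delta<1$ there is $C_\delta>0$ with this property.
Let $n\gr C_\delta$, let $1\ls k\ls(1-\delta)n$, and let $f$ be a log-concave probability density on $\R^n$ with $f\ls1$.
For a Haar-distributed $F\in G_{n,k}$, with probability at least $1-e^{-n}$, the function $f_F$ is of class $C^2$ on $F$ and
$$ 0\preceq-\nabla^2\ln f_F(x)\preceq C_\delta\max\left\{1,f_F(x)^{-C_\delta/n}\right\}I_F $$
at every $x\in F$ with $f_F(x)>0$.
\end{theorem}

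Thus the curvature stays bounded as long as the density is at least $e^{-Cn}$.
In the isotropic case, the slicing theorem of Klartag and Lehec~\cite{KL} leads to the next statement.

\begin{corollary}\label{cor:isotropic}
Let $\delta,n,k,F$ be as in Theorem~$\ref{th:curvature}$ and let $X$ be an isotropic log-concave random vector in $\R^n$ with density $f$.
With probability at least $1-e^{-n}$ over $F$, both of the following hold.
\begin{enumerate}
\item[{\rm(i)}] One has $f_F>0$ and $-\nabla^2\ln f_F\preceq C_\delta I_F$ on a convex set which contains $c_\delta\sqrt nB_F$ and has mass at least $1-e^{-n}$ under $f_F$.
\item[{\rm(ii)}] Every norm on $F$ satisfies $\E\|P_FX\|\gr c_\delta\,\E\|G_F\|$.
\end{enumerate}
\end{corollary}

Retaining only the positivity of $f_F$ in (i), one recovers \eqref{eq:inradius} for large $n$.
On the whole space, the comparison in (ii) holds with a loss of $\sqrt{\ln n}$, by the results of Bizeul and Klartag~\cite{BK} and Letwin~\cite{Letwin}, and the cube shows that this loss is necessary.
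On $F$ it disappears for all norms at once, including those chosen after $F$.

Our starting point is an integral inequality which takes over the role played by the endpoint negative moment in~\cite{HL}.
We call a function \emph{regular} if it is a strictly positive log-concave Schwartz function.

\begin{theorem}\label{th:integral}
Let $9\ls d<n$, let $F$ be Haar-distributed on $G_{n,n-d}$ and let $f$ be a regular function on $\R^n$.
Then
\begin{equation}\label{eq:integral}
 \E\int_Ff_F(x)^2\,\|\nabla^2\ln f_F(x)\|_\op^{d/2}\,dx\ls\left(\frac{Cn}d\right)^{d/2}\int_{\R^n}f^2.
\end{equation}
If $f$ is also even, then
\begin{equation}\label{eq:even}
 \E\left[f_F(0)\,\|\nabla^2\ln f_F(0)\|_\op^{d/2}\right]\ls\left(\frac{Cn}d\right)^{d/2}f(0).
\end{equation}
For all such $n$ and $d$, both inequalities are optimal up to the value of the absolute constant $C$.
\end{theorem}

It is classical that Plancherel's theorem gives $d/2$ derivatives in $L_2$ for a typical marginal of codimension $d$; see Falconer~\cite{Falconer}.
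That estimate concerns powers of the Laplacian, and its constant is of order $(Cn)^{d/2}$.
Inequality \eqref{eq:integral} controls the largest eigenvalue of the logarithmic Hessian, with $n/d$ in place of $n$.
This is what makes the bounds above independent of the dimension.

We mention some further related work.
Klartag and V.~Milman~\cite{KM} extended the reverse Brunn--Minkowski and reverse Santal\'o inequalities to log-concave functions.
Marginals of almost proportional dimension appear in~\cite[Proposition~5.10]{K1}, for a distance which tests only half-spaces.
Recent rates in the central limit theorem are given in~\cite{XHu,K3}, and Leeb~\cite{Leeb} studied one low-dimensional projection conditioned on another.
Closest to Corollary~\ref{cor:isotropic} is the work of Brazitikos~\cite{Braz}.
He obtained Gaussian comparisons in convex order with an additive error, and constructed a convex order minorant of $X$ with bounded Fisher information matrix, that is, with bounded average Hessian.
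We are not aware of an earlier dimension-free pointwise Hessian bound for marginals of proportional dimension.

Section~\ref{section:2} lists the tools that we use.
Theorem~\ref{th:integral} is proved in Section~\ref{section:3}, Theorem~\ref{th:curvature} in Section~\ref{section:4} and Corollary~\ref{cor:isotropic} in Section~\ref{section:5}.
In Section~\ref{section:6} we show that an upper bound on the Hessian forces the Laplacian to concentrate, and we deduce Theorem~\ref{th:qs}.
Two examples are placed in Appendix~\ref{appendix}.

\section{Notation and background facts}\label{section:2}

For a subspace $F$, the symbols $B_F$, $S_F$ and $P_F$ stand for its unit ball, its unit sphere and the orthogonal projection onto it.
If $E\subseteq F$, then $F\ominus E=F\cap E^\perp$.
The Grassmannian is $G_{n,k}$, the uniform probability measure on a sphere is $\sigma$, and $\omega_k$ is the volume of the $k$-dimensional unit ball.
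We shall often use that $1\ls\omega_kN^{k/2}\ls C^N$ for $k\ls N$.
For a symmetric operator $A$, we let $A|_E$ be the operator $P_EA$ acting on $E$, and $\preceq$ is the order of quadratic forms.
We write $\partial_v$ for the derivative along $v$, and $|\nabla^jh|$ for the Hilbert--Schmidt norm of the tensor of $j$-th derivatives of $h$.
Constants $c,C$ are positive and absolute, $c_\delta,C_\delta$ depend only on $\delta$, and all of them may vary between occurrences.
Standard facts are taken from~\cite{AGM,BGVV}.

\medskip\noindent\emph{Log-concave measures.}
Marginals and restrictions to subspaces of regular functions are regular.
The convolution of a log-concave density with a Gaussian density is also regular.
Let $\mu$ be a probability measure on $\R^m$ with log-concave density $h=e^{-V}$, and put $V_0=\inf V$.
Integrating $h((x+y)/2)\gr\sqrt{h(x)h(y)}$ and its square with respect to $x$, and optimizing in $y$, gives
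\begin{equation}\label{eq:doubling}
 \int e^{(V-V_0)/2}\,d\mu\ls2^m,\qquad \|h\|_\infty\ls2^m\|h\|_2^2.
\end{equation}
In particular,
\begin{equation}\label{eq:level}
 \mu\{V\gr V_0+t\}\ls2^me^{-t/2}.
\end{equation}
If $\mu$ is isotropic, then $V_0\ls\int V\,d\mu\ls2m$, because the Gaussian measure maximizes entropy.
In this case the slicing theorem~\cite{KL} states that $\|h\|_\infty\ls L_0^m$ for an absolute constant $L_0\gr1$.
By Borell's lemma, if $\mu$ is log-concave and $\mu\{\|x\|\ls t\}\gr2/3$ for some norm, then $\int\|x\|^2d\mu\ls Ct^2$.

Let $\rho=e^{-\Phi}$ be a log-concave $C^2$ function on an orthogonal sum $E\oplus H$, and assume that $\rho(1+|\nabla\Phi|^2+\|\nabla^2\Phi\|_\op)$ is bounded on $\{\rho>0\}$ by an exponentially decaying function.
Then $U=-\ln\rho_E$ is $C^2$ where it is finite, and for $v\in E$,
\begin{equation}\label{eq:BL}
 \E_x\inf_{h\in H}\partial_{v+h}^2\Phi\ls\partial_v^2U(x)\ls\E_x\partial_v^2\Phi.
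\end{equation}
Here $\E_x$ refers to the probability density proportional to $\rho$ on $x+H$.
Indeed, $\partial_v^2U=\E_x\partial_v^2\Phi-\operatorname{Var}_x\partial_v\Phi$, and the lower bound is the Brascamp--Lieb variance inequality on the fibre~\cite[Theorems~4.1 and~4.2]{BL}.
If the Hessian is degenerate, one first adds $\tau|P_Hy|^2$ to $\Phi(y)$ and then lets $\tau\to0$.

Caffarelli's theorem~\cite{Caf}, in the form given in~\cite{CP}, says the following.
If $e^{-V_1}$ and $e^{-V_2}$ are positive $C^2$ probability densities with $\nabla^2V_1\preceq bI$ and $\nabla^2V_2\succeq aI$, where $a>0$, then the Brenier map from the first to the second is $\sqrt{b/a}$-Lipschitz.
We also use an inequality of Y.~Hu~\cite{Hu}: if $u,h$ are convex and square integrable for the standard Gaussian measure $\gamma$, and $u$ is even, then
\begin{equation}\label{eq:Hu}
 \int uh\,d\gamma\gr\int u\,d\gamma\int h\,d\gamma.
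\end{equation}

\medskip\noindent\emph{Fourier and plane transforms.}
We set $\widehat u(\xi)=\int u(x)e^{-2\pi i\langle x,\xi\rangle}dx$, so that $\widehat{u_F}$ is the restriction of $\widehat u$ to $F$.
Beckner's inequality~\cite{Beckner} on $\R^N$ reads $\|\widehat h\|_p\ls(p'^{1/p'}/p^{1/p})^{N/2}\|h\|_{p'}$, where $p\gr2$ and $p'=p/(p-1)$.
For a probability density $h$ we have $\|h\|_{p'}^p\ls\|h\|_\infty$, and hence
\begin{equation}\label{eq:Beckner}
 \int_{\R^N}|\widehat h|^p\ls(e/p)^{N/2}\|h\|_\infty.
\end{equation}
Let $F$ be Haar-distributed on $G_{N,k}$ and let $q=N-k$.
For $u\in L_1\cap L_2(\R^N)$, polar coordinates and Plancherel's theorem give
\begin{equation}\label{eq:Plancherel}
 \E\int_F|\widehat u(\xi)|^2\left(\frac{|\xi|^2}N\right)^{q/2}d\xi=N^{-q/2}\frac{k\omega_k}{N\omega_N}\|u\|_2^2\ls C^N\|u\|_2^2.
\end{equation}
The plane transform inequality of Christ~\cite{Christ} states that
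\begin{equation}\label{eq:plane}
 \left(\E\|u_F\|_{N+1}^{N+1}\right)^{1/(N+1)}\ls A_{N,q}\|u\|_{(N+1)/(q+1)}.
\end{equation}
By Drouot~\cite[Theorem~1.1]{Drouot}, the best constant is given by $A_{N,q}^{N+1}=2^{q-N}|S^q|^N/|S^N|^q$, where $|S^j|$ is the area of the $j$-dimensional unit sphere; for $q=0$ the inequality is an identity.
Stirling's formula yields $A_{N,q}\ls C^{q+1}((N+1)/(q+1))^{q/2}\ls C_1^N$.

\medskip\noindent\emph{Sobolev inequalities.}
For a Schwartz function $\phi$ on $\R$ and integers $1\ls j<s$, the Gagliardo--Nirenberg inequality~\cite{Nirenberg} gives
\begin{equation}\label{eq:GN}
 \int|\phi^{(j)}|^{2s/j}\ls C_s\|\phi\|_\infty^{2s/j-2}\int|\phi^{(s)}|^2.
\end{equation}
We need Morrey's inequality with an explicit constant.
If $w$ is locally Lipschitz on $\R^k$, $b>k$, $\alpha=1-k/b$ and $0<r\ls1$, then
\begin{equation}\label{eq:Morrey}
 \|w\|_\infty\ls C\sqrt k\left(r^{-1}\|w\|_b+\alpha^{-1}r^\alpha\|\nabla w\|_b\right).
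\end{equation}
To see this, note that the mean of $w$ over the ball of radius $r$ about $x$ is at most $(\omega_kr^k)^{-1/b}\|w\|_b$ in absolute value.
Integration along radii shows that it differs from $w(x)$ by at most $r\int_0^1(\omega_kt^kr^k)^{-1/b}\|\nabla w\|_b\,dt$.

\section{An integral inequality for the curvature of marginals}\label{section:3}

We begin with central hyperplane sections of an even function.
The sharp Hausdorff--Young inequality was used by Bobkov and Chistyakov~\cite{BC} to bound densities of sums.
Taking an exponent proportional to the dimension allows us to bound derivatives too.

\begin{lemma}\label{lem:hyperplane}
Let $N\gr10$ and let $g$ be an even regular function on $\R^N$.
For $\theta\in S^{N-1}$ put $R_\theta(t)=\int_{t\theta+\theta^\perp}g$.
Then
$$ \int_{S^{N-1}}R_\theta(0)\big(-(\ln R_\theta)''(0)\big)^{(N-1)/2}\,d\sigma(\theta)\ls C^Ng(0). $$
\end{lemma}

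\begin{proof}
Let $M=\int g$, $\phi=\widehat g/M$ and $p=N/5\gr2$.
Define $a(\theta)>0$ by
$$ a(\theta)^N=\int_0^\infty|\phi(r\theta)|^pr^{N-1}\,dr. $$
We have $\|g\|_\infty=g(0)$ and $N\omega_N\gr N^{-N/2}$.
Polar integration and \eqref{eq:Beckner} therefore give
\begin{equation}\label{eq:a-moment}
 M\int_{S^{N-1}}a(\theta)^N\,d\sigma(\theta)\ls\frac{(5e/N)^{N/2}}{N\omega_N}\,g(0)\ls C^Ng(0).
\end{equation}

Fix $\theta$ and write $a=a(\theta)$ and $R=R_\theta$.
For $0\ls j\ls3$, H\"older's inequality for the measure $dr/r$ yields
$$ \int_a^\infty r^j|\phi(r\theta)|\,dr\ls\left(\int_0^\infty\big(r^5|\phi(r\theta)|\big)^p\frac{dr}r\right)^{1/p}\left(\int_a^\infty r^{(j-4)p'}\frac{dr}r\right)^{1/p'}\ls a^5a^{j-4}. $$
Since $|\phi|\ls1$, the integral over $[0,a]$ is also at most $a^{j+1}$.
The Fourier transform of $R$ is $r\mapsto M\phi(r\theta)$, so inversion gives
\begin{equation}\label{eq:R-bounds}
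 R(0)\ls4Ma,\qquad\|R'''\|_\infty\ls CMa^4.
\end{equation}

We now use the fact that $R$ is even and log-concave.
Fix $t>0$ and write $R(t)=R(0)e^{-s}$ with $s\gr0$.
If $s>0$, then $R(u)\ls R(0)e^{-su/t}$ for $u\gr t$, and so $M/2\ls tR(0)(1+e^{-s}/s)$.
As $(1-e^{-s})(1+e^{-s}/s)\ls1$, it follows that
$$ R(0)-R(t)\ls\frac{2tR(0)^2}M. $$
This is also true if $s=0$.
Since $R'(0)=0$, Taylor's formula and \eqref{eq:R-bounds} imply
$$ -R''(0)\ls\frac{4R(0)^2}{Mt}+CMa^4t. $$
The choice $t=R(0)/(Ma^2)$ gives $-(\ln R)''(0)=-R''(0)/R(0)\ls Ca^2$.
By the first bound in \eqref{eq:R-bounds}, the integrand in the lemma is at most $C^NMa^N$, and \eqref{eq:a-moment} applies.
\end{proof}

The general case is reduced to the even one through the functions $f(z+y)f(z-y)$.
They are the functional form of the bodies $(K-z)\cap(z-K)$ used, for instance, by V.~Milman and Pajor~\cite{MP}.

\begin{proof}[Proof of Theorem~$\ref{th:integral}$]
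Put $k=n-d$.
Let $g$ be even and regular, and set $A_F(g)=-\nabla^2\ln g_F(0)\succeq0$.
Given $F$, choose $\theta$ uniformly in $S_F$ and put $W=F^\perp\oplus\R\theta$.
Conditionally on $W$, the vector $\theta$ is uniform on $S_W$, and $g_F(t\theta)$ is the function $R_\theta(t)$ associated with $g|_W$.
Lemma~\ref{lem:hyperplane}, with $N=d+1$, gives
$$ \E\left[g_F(0)\langle A_F(g)\theta,\theta\rangle^{d/2}\right]\ls C^dg(0). $$
If $v$ is a unit eigenvector for the largest eigenvalue of $A_F(g)$, positivity implies $\langle A_F(g)\theta,\theta\rangle\gr\|A_F(g)\|_\op\langle v,\theta\rangle^2$.
Moreover,
$$ \int_{S_F}|\langle v,\theta\rangle|^d\,d\sigma(\theta)=\frac{\E|\langle v,G_F\rangle|^d}{\E|G_F|^d}\gr\left(\frac{cd}{k+d}\right)^{d/2}. $$
This proves \eqref{eq:even}.

Now let $f$ be any regular function.
For $z\in\R^n$, the function $g^z(y)=f(z+y)f(z-y)$ is even and regular.
Let $x,v\in F$ and write $f_F(x+v)f_F(x-v)$ as a double integral over $F^\perp$.
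Passing to the half-sum and the half-difference of the two variables, we obtain
\begin{equation}\label{eq:midpoint}
 f_F(x+v)f_F(x-v)=2^d\int_{x+F^\perp}(g^z)_F(v)\,dz.
\end{equation}
At $v=0$ this says that $d\pi_x(z)=2^df_F(x)^{-2}(g^z)_F(0)\,dz$ is a probability measure on $x+F^\perp$.
Since $g^z(y)$ is a Schwartz function of $(z,y)$, we may differentiate \eqref{eq:midpoint} twice in $v$.
At $v=0$ this gives the identity
$$ -2\nabla^2\ln f_F(x)=\int A_F(g^z)\,d\pi_x(z). $$
By Jensen's inequality,
$$ f_F(x)^2\|\nabla^2\ln f_F(x)\|_\op^{d/2}\ls2^{d/2}\int_{x+F^\perp}(g^z)_F(0)\,\|A_F(g^z)\|_\op^{d/2}\,dz. $$
After integration over $x\in F$, the variable $z$ runs over all of $\R^n$.
Take the expectation in $F$ and apply \eqref{eq:even} to each $g^z$.
Since $g^z(0)=f(z)^2$, we obtain \eqref{eq:integral}.
Optimality is verified in Example~\ref{ex:sharp}.
\end{proof}

\section{Pointwise curvature bounds in proportional codimension}\label{section:4}

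Theorem~\ref{th:integral} leaves a small set of points at which the Hessian may be large.
To remove it we take the marginal in two steps: the first makes the exceptional set small, and the second averages it out on every fibre.
The combination of $L_2$ smoothing with a plane transform estimate is reminiscent of Bourgain's work on Besicovitch sets~\cite{Bourgain}.

\begin{proposition}\label{prop:regular}
Let $0<\delta<1$, $n\gr C_\delta$, $1\ls k\ls(1-\delta)n$ and $A\gr1$.
Let $f\ls1$ be a regular probability density on $\R^n$.
With probability at least $1-e^{-An}$, a Haar-distributed $F\in G_{n,k}$ satisfies
$$ \|\nabla^2\ln f_F(x)\|_\op\ls e^{C_\delta A}\qquad\text{whenever }f_F(x)\gr e^{-An}, $$
and $\|f_F\|_{C^{2,\alpha}(F)}\ls\Gamma$, where $\alpha>0$ and $\Gamma<\infty$ depend only on $n,k,\delta,A$.
\end{proposition}

\begin{proof}
Set
$$ q=\min\{k,\lceil\delta n/2\rceil\}-1,\qquad N=k+q,\qquad d=n-N,\qquad p=\frac{N+1}{q+1},\qquad s=\lceil6/\delta\rceil. $$
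Then $d\gr\delta n/2$, $2\ls p\ls2/\delta$ and $s\gr3p$.
As $n\gr C_\delta$, we may assume that $d\gr\max\{2s,32p^2\}$.
Choose a Haar-distributed $F'\in G_{n,N}$, and then a Haar-distributed $k$-dimensional subspace $F\subseteq F'$.
Write $h=f_{F'}=e^{-\Phi}$, so that $f_F=h_F$.
A deterministic number $L\gr1$ will be fixed at the end.
The letter $M$ denotes quantities of the form $e^{C_\delta An}$; they may increase along the proof but never depend on $L$.

\smallskip\noindent\emph{Step 1: the first marginal.}
Consider
$$ S=\int_{F'}|\widehat h(\xi)|^2\max\{1,|\xi|^2/n\}^{d/2}\,d\xi,\qquad J=\int_{F'}h^2\|\nabla^2\Phi\|_\op^{d/2}. $$
Since $|\widehat f|\ls1$ and $\|f\|_2\ls1$, formula \eqref{eq:Plancherel} and Theorem~\ref{th:integral} show that $\E S$ and $\E J$ are at most $C^n$.
With probability at least $1-\frac12e^{-An}$ we thus have $S,J\ls M$.
Fix such an $F'$.

By \eqref{eq:doubling}, $\|h\|_\infty\ls2^nS\ls M$.
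For $\theta\in S_{F'}$ and $0\ls j\ls s$ we also have $\|\partial_\theta^jh\|_2^2\ls(4\pi^2n)^jS\ls M$.
Apply \eqref{eq:GN} on each line parallel to $\theta$ and integrate over these lines.
This gives $\|\partial_\theta^jh\|_{2s/j}\ls M$ for $j=1,2,3$, and here $2s/j\gr2p$.
By polarization, each of the at most $4n^3$ partial derivatives of order at most three is a combination, with bounded coefficients, of boundedly many derivatives $\partial_\theta^jh$.
Consequently
\begin{equation}\label{eq:Psi}
 \Psi=h+|\nabla h|+|\nabla^2h|+|\nabla^3h|\qquad\text{satisfies}\qquad\|\Psi\|_r\ls M\quad(2\ls r\ls2p).
\end{equation}

\smallskip\noindent\emph{Step 2: a linear form of the curvature bound.}
For $t\in\R$ and $v\in F'$ put
\begin{equation}\label{eq:Q}
 Q_h[t,v]=(t^2+L|v|^2)h+2t\,\partial_vh+\partial_v^2h=h\left((t-\partial_v\Phi)^2+L|v|^2-\partial_v^2\Phi\right).
\end{equation}
The first expression is linear in $h$, so it commutes with taking marginals.
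Define
$$ u(y)=\max_{t^2+|v|^2=1}\big(-Q_h[t,v](y)\big)_+,\qquad y\in F'. $$
The first expression in \eqref{eq:Q} shows that $u\ls\Psi$, and that $|\nabla Q_h[t,v]|\ls L\Psi$ when $t^2+|v|^2=1$.
Hence
\begin{equation}\label{eq:u-Lip}
 |u(y+y')-u(y)|\ls L|y'|\int_0^1\Psi(y+\tau y')\,d\tau\qquad(y,y'\in F').
\end{equation}
The second expression shows that $u\ls h(\|\nabla^2\Phi\|_\op-L)_+$.
Therefore $\|u\|_2^2\ls L^{2-d/2}J$, and in particular $\|u\|_2\ls ML^{-d/8}$.
Interpolating with $\|u\|_{2p}\ls M$, we get
\begin{equation}\label{eq:u-small}
 \|u\|_p\ls\|u\|_2^{\frac1{p-1}}\|u\|_{2p}^{\frac{p-2}{p-1}}\ls ML^{-d/(8p)}.
\end{equation}

\smallskip\noindent\emph{Step 3: the second marginal.}
Apply \eqref{eq:plane} in $F'$ to $u$ and to $\Psi$.
By \eqref{eq:Psi}, \eqref{eq:u-small} and Markov's inequality, with probability at least $1-\frac12e^{-An}$ over $F$,
$$ \|u_F\|_{N+1}\ls ML^{-d/(8p)},\qquad\|\Psi_F\|_{N+1}\ls M. $$
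We have $|\nabla^jf_F|\ls\Psi_F$ for $0\ls j\ls3$, and $1-k/(N+1)=1/p$.
Morrey's embedding gives the asserted $C^{2,\alpha}$ bound with $\alpha=1/p$.
Inequality \eqref{eq:Morrey}, with $r=1$ and $w=\partial_vf_F$, gives $\|\nabla f_F\|_\infty\ls M$.

Integrating \eqref{eq:u-Lip} over fibres, we see that $u_F$ is Lipschitz and that $|\nabla u_F|\ls L\Psi_F$ almost everywhere.
Now use \eqref{eq:Morrey} with $r=L^{-d/(16p)}$.
Since $d\gr32p^2$,
\begin{equation}\label{eq:u-sup}
 \|u_F\|_\infty\ls M\left(L^{-d/(16p)}+L^{1-d/(16p^2)}\right)\ls2ML^{-d/(32p^2)}\ls2ML^{-\delta^3n/256}.
\end{equation}

Write $f_F=e^{-V}$, fix $x\in F$ and $v\in S_F$, and take $t=\partial_vV(x)$.
Integrate the inequality $Q_h[t,v]\gr-(1+t^2)u$ over $x+(F'\ominus F)$.
By linearity, and by \eqref{eq:Q} for $f_F$, the result is
$$ f_F(x)\big(L-\partial_v^2V(x)\big)\gr-(1+t^2)u_F(x). $$
If $f_F(x)\gr e^{-An}$, then $|t|\ls Me^{An}$.
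Thus \eqref{eq:u-sup} gives $\partial_v^2V(x)\ls L+ML^{-\delta^3n/256}$, with a larger $M$.
For $L=e^{C_\delta'A}$, where $C_\delta'$ is sufficiently large, the last term is at most one.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:curvature}$]
Let $f^i$ be the convolution of $f$ with the centered Gaussian density of covariance $I/i$.
It is regular and bounded by one, and $f^i_F\to f_F$ in $L_1(F)$ for every $F$.
Fix an integer $A\gr2$.
With probability at least $1-e^{-An}$, the conclusion of Proposition~\ref{prop:regular} holds for infinitely many $f^i$.
By the Arzel\`a--Ascoli theorem, a subsequence of the corresponding marginals converges locally in $C^2$.
Hence $f_F$ is of class $C^2$, and $\|\nabla^2\ln f_F\|_\op\ls e^{C_\delta A}$ on $\{f_F>e^{-An}\}$.

Since $\sum_{A\gr2}e^{-An}\ls e^{-n}$, this holds for all integers $A\gr2$ with the required probability.
At a point $x$ with $f_F(x)>0$, take $A=2+\lfloor n^{-1}(-\ln f_F(x))_+\rfloor$.
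The lower bound on the Hessian is the log-concavity of $f_F$.
\end{proof}

\section{Isotropic marginals and comparison of norms}\label{section:5}

Let $X$ be isotropic and log-concave in $\R^n$, with density $f$.
Let $n\gr C_\delta$ and let $F$ be Haar-distributed on $G_{n,m}$, where $m\ls(1-\delta)n$.
Denote the law of $P_FX$ by $\mu$, and write $f_F=e^{-V}$ and $V_0=\inf V\ls2m$.
The density of $L_0X$ is bounded by one.
Applying Theorem~\ref{th:curvature} to it and rescaling, we find that, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:good}
 f_F\in C^2(F)\qquad\text{and}\qquad\nabla^2V\preceq\beta e^{\beta(V-V_0)/n}I_F\quad\text{on }\{f_F>0\}.
\end{equation}
Here $\beta\gr1$ depends only on $\delta$.
We put
$$ L=\beta e^{40\beta},\qquad D=\{V\ls V_0+4n\}. $$

The next lemma replaces $V$, outside $D$, by a potential with globally bounded Hessian.
The extension argument in (b) comes from smooth convex interpolation~\cite{THG,AM}.

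\begin{lemma}\label{lem:extension}
Assume \eqref{eq:good} and $n\gr3$.
\begin{enumerate}
\item[{\rm(a)}] On $\{f_F>0\}$ one has $|\nabla V|^2\ls2\beta e^{\beta(V-V_0)/n}(V-V_0)$.
Moreover, $0\in D$ and
\begin{equation}\label{eq:Taylor}
 V(y+v)\ls V(y)+\langle\nabla V(y),v\rangle+\tfrac L2|v|^2\ls V_0+36n\qquad\big(y\in D,\ L|v|^2\ls32n\big).
\end{equation}
\item[{\rm(b)}] There is a convex function $\widetilde V$ on $F$, with $L$-Lipschitz gradient, which equals $V$ on $D$.
If $\widetilde\mu$ is the probability measure with density proportional to $e^{-\widetilde V}$, then $\mu(D)$ and $\widetilde\mu(D)$ are at least $1-e^{-n}$.
\item[{\rm(c)}] Every norm on $F$ satisfies $(\int\|y\|^2d\widetilde\mu)^{1/2}\ls C\int\|y\|\,d\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $\nabla V(y)\neq0$, and put $L_y=\beta e^{\beta(V(y)-V_0)/n}$ and $\phi(t)=V(y-t\nabla V(y))$.
Until the convex function $\phi$ reaches its minimum we have $\phi\ls V(y)$, and so $\phi''\ls L_y|\nabla V(y)|^2$.
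Since $\phi'(0)=-|\nabla V(y)|^2$, the minimum is not reached before $t=1/L_y$.
Thus $V_0\ls\phi(1/L_y)\ls V(y)-|\nabla V(y)|^2/(2L_y)$, which is the gradient bound.

In particular $|\nabla V|^2\ls8Ln$ on $D$, and this gives the second inequality in \eqref{eq:Taylor}.
The first holds along the segment from $y$ to $y+v$ for as long as $V\ls V_0+40n$.
By the second inequality and the continuity of $f_F$, that level is never reached.
Finally, Jensen's inequality and \eqref{eq:doubling} give $V(0)\ls\int V\,d\mu\ls V_0+2m\ln2$, so $0\in D$.

(b) Let $x,y\in D$ and $v=(\nabla V(y)-\nabla V(x))/L$, so that $L|v|^2\ls32n$.
Bound $V(x+v)$ from above by \eqref{eq:Taylor} at $x$, and from below by the tangent plane at $y$.
This gives
\begin{equation}\label{eq:cocoercive}
 V(x)\gr V(y)+\langle\nabla V(y),x-y\rangle+\frac1{2L}|\nabla V(x)-\nabla V(y)|^2.
\end{equation}
Define
$$ \psi(\xi)=\max_{x\in D}\left(\langle x,\xi\rangle-V(x)+\frac1{2L}|\xi-\nabla V(x)|^2\right), $$
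and let $\widetilde V$ be the Legendre transform of $\psi$.
Since $\psi-|\xi|^2/(2L)$ is convex, $\widetilde V$ is finite and has $L$-Lipschitz gradient.
For $y\in D$ we have $\psi(\xi)\gr\langle y,\xi\rangle-V(y)$, with equality at $\xi=\nabla V(y)$ by \eqref{eq:cocoercive}.
Hence $\widetilde V(y)=V(y)$.
Both convex functions have minimum $V_0$ and equal $V_0+4n$ on $\partial D$, so they are at least $V_0+4n$ outside $D$.
The mass estimates follow from \eqref{eq:level}.

(c) The two measures have the same conditional law on $D$, so their total variation distance is at most $2e^{-n}$.
The set $\{y:\|y\|\ls10\int\|\cdot\|\,d\mu\}$ therefore has $\widetilde\mu$-measure at least $2/3$, and Borell's lemma applies.
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor:isotropic}$]
Assume \eqref{eq:good}, with $m=k$.
For (i), take the set $\{V\ls V_0+36n\}$, on which $\nabla^2V\preceq LI_F$.
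It contains $D$, and it contains $\sqrt{32n/L}\,B_F$ by \eqref{eq:Taylor} with $y=0$.

For (ii), let $Y$ have law $\widetilde\mu$.
The density $h$ of $\sqrt LY$ with respect to $\gamma$ is a multiple of $\exp(|x|^2/2-\widetilde V(x/\sqrt L))$, and so it is convex.
It is an increasing limit of non-negative Lipschitz convex functions.
By \eqref{eq:Hu} and monotone convergence, $\sqrt L\,\E\|Y\|\gr\E\|G_F\|$ for every norm.
It remains to use Lemma~\ref{lem:extension}(c).
\end{proof}

\section{Concentration of the Laplacian and conditional marginals}\label{section:6}

We first show that the Laplacian of a convex potential with bounded Hessian concentrates, although no control of third derivatives is assumed.
The use of the Pr\'ekopa--Leindler inequality follows Maurey~\cite{Maurey} and Bobkov and Ledoux~\cite{BoL}.
Related estimates for divergences under the Gaussian measure were obtained by Bellec and Zhang~\cite{BZ}.

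\begin{lemma}\label{lem:Laplacian}
Let $\nu=e^{-W}dx$ be a probability measure on $\R^m$, where $W$ is convex and $\nabla W$ is $L$-Lipschitz.
Put $\lambda=m^{-1}\int\Delta W\,d\nu$.
Then $m/\int|x|^2d\nu\ls\lambda\ls L$, and for every $t>0$,
$$ \nu\left\{\left|\frac{\Delta W}m-\lambda\right|>tL\right\}\ls Ce^{-ct^2m}. $$
\end{lemma}

\begin{proof}
Put $\zeta=|\nabla W|^2$.
Integration by parts gives $\int\zeta\,d\nu=\lambda m$ and $\int\langle\nabla W,x\rangle\,d\nu=m$.
The lower bound for $\lambda$ follows by the Cauchy--Schwarz inequality, and the upper bound from $0\ls\Delta W\ls Lm$.
For the deviation estimate we may assume that $t<1$ and, by scaling, that $L=1$.

Inequality \eqref{eq:cocoercive} holds for $W$ at all pairs of points, with the same proof.
Applying it twice with base point $(x+y)/2$, we get
$$ W\left(\frac{x+y}2\right)\ls\frac{W(x)+W(y)}2-\frac18|\nabla W(x)-\nabla W(y)|^2. $$
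Suppose that $|\nabla W(x)-\nabla W(y)|\gr r$ for all $x\in A_1$ and $y\in A_2$.
The Pr\'ekopa--Leindler inequality then gives $\nu(A_1)\nu(A_2)\ls e^{-r^2/4}$.
Hence $\sqrt\zeta$ deviates from its median by $r$ or more with probability at most $4e^{-r^2/4}$.
It follows that this median is within $4$ of $\sqrt{\lambda m}$.
Since $\lambda\ls1$, we conclude that
\begin{equation}\label{eq:score}
 \nu\{|\zeta-\lambda m|>tm/2\}\ls Ce^{-ct^2m}.
\end{equation}

For $|s|\ls1/2$, the map $x\mapsto x+s\nabla W(x)$ is a bi-Lipschitz bijection of $\R^m$.
Almost everywhere,
$$ W(x+s\nabla W(x))\ls W(x)+(s+s^2/2)\zeta(x),\qquad\ln\det(I+s\nabla^2W)\gr s\Delta W-s^2m. $$
Changing variables in $\int e^{-W}=1$, we obtain
$$ \int\exp\left(s(\Delta W-\zeta)-\tfrac12s^2\zeta-s^2m\right)d\nu\ls1. $$
With $s=\pm t/8$, Markov's inequality gives
$$ \nu\{|\Delta W-\zeta|>tm/2,\ \zeta\ls2m\}\ls2e^{-t^2m/32}. $$
Together with \eqref{eq:score}, this proves the lemma.
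\end{proof}

When the fibres have large dimension, exceptional sets can be removed by Falconer's argument~\cite{Falconer} alone.
We record it with its dependence on the dimension.

\begin{lemma}\label{lem:Falconer}
Let $1\ls k\ls\ell/4$, let $u\in L_1\cap L_2(\R^\ell)$ and let $E$ be Haar-distributed on $G_{\ell,k}$.
Then $\E\|u_E\|_{L_\infty(E)}\ls C^\ell(\|u\|_1+\|u\|_2)$.
\end{lemma}

\begin{proof}
We have $\|u_E\|_{L_\infty}\ls\int_E|\widehat u|$.
The ball $|\xi|\ls\sqrt\ell$ contributes at most $\omega_k\ell^{k/2}\|u\|_1\ls C^\ell\|u\|_1$.
On its complement, use the Cauchy--Schwarz inequality, \eqref{eq:Plancherel} and
$$ \int_{E\cap\{|\xi|>\sqrt\ell\}}\left(\frac{|\xi|^2}\ell\right)^{-(\ell-k)/2}d\xi=\frac k{\ell-2k}\,\omega_k\ell^{k/2}\ls C^\ell. $$
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:qs}$]
Put
$$ \eta=\eps/C_0,\qquad\ell=\lfloor c_0\eta^2n\rfloor,\qquad m=\lfloor n/2\rfloor+\ell. $$
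The absolute constants $c_0\ls1/4$ and $C_0\gr4$ will be chosen below, and the constants $c,C$ in the five steps do not depend on them.
We may assume that $\eps^2n$ exceeds any given absolute constant, since otherwise the probability estimate in the theorem is empty.
Then $n$ is large and $\ell$ is comparable to $\eps^2n$.
By decreasing the constant in the hypothesis on $k$, we may also assume that $k/\ell$ is below any given absolute constant.

Choose successively Haar-distributed subspaces $F\in G_{n,m}$, then $E'\subseteq F$ of dimension $\ell$, and then $E\subseteq E'$ of dimension $k$.
With $Z=F\ominus E'$, the pair $(E,Z)$ has the required distribution.
Since $m\ls3n/4$, condition \eqref{eq:good} holds with an absolute $\beta$ outside an event of probability $e^{-n}$.
Fix such an $F$ and keep the notation of Section~\ref{section:5}.
Let $\lambda=m^{-1}\int\Delta\widetilde V\,d\widetilde\mu$.
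Lemma~\ref{lem:Laplacian} and Lemma~\ref{lem:extension}(c) show that $c\ls\lambda\ls L\ls C$.

\smallskip\noindent\emph{Step 1: the choice of $E'$.}
On $\{f_F>0\}$ define
$$ w(y)=\left(\big\|\nabla^2V(y)|_{E'}-\lambda I_{E'}\big\|_\op-\eta\lambda\right)_+, $$
and put $w=0$ elsewhere.
We claim that
\begin{equation}\label{eq:w}
 \E_{E'}\int w^2\,d\mu\ls C\eta^2e^{-c\eta^2n}.
\end{equation}
For a fixed operator $0\preceq A\preceq LI_F$, the function $\langle A\theta,\theta\rangle$ is $2L$-Lipschitz on $S_F$ and has mean $\tr A/m$.
Spherical concentration and a $1/4$-net of $S_{E'}$ give
$$ \Pp\left\{\left\|A|_{E'}-\frac{\tr A}mI_{E'}\right\|_\op>\frac{t\lambda}2\right\}\ls2\cdot9^\ell e^{-ct^2n}. $$
For $t\gr\eta$ and small $c_0$, the factor $9^\ell$ is absorbed in the exponent.
Let $Y$ have law $\widetilde\mu$ and be independent of $E'$.
Using also Lemma~\ref{lem:Laplacian}, we get
$$ \Pp\left\{\big\|\nabla^2\widetilde V(Y)|_{E'}-\lambda I_{E'}\big\|_\op>t\lambda\right\}\ls Ce^{-ct^2n}\qquad(t\gr\eta). $$
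On $D$ we have $V=\widetilde V$ and $\mu\ls2\widetilde\mu$.
Integration of the last estimate gives $\E_{E'}\int_Dw^2d\mu\ls Cn^{-1}e^{-c\eta^2n}$.
Outside $D$ we use $w^2\ls Ce^{2\beta(V-V_0)/n}$.
For $n\gr4\beta$, inequality \eqref{eq:doubling} yields
$$ \int_{F\setminus D}w^2\,d\mu\ls C2^me^{-4n(1/2-2\beta/n)}\ls C'e^{-n}. $$
Since $\eta^2n\gr1$, this proves \eqref{eq:w}.

\smallskip\noindent\emph{Step 2: the choice of $z$.}
Let $\rho(y)=f_F(z+y)/f_Z(z)$, $y\in E'$, be the conditional density of $P_{E'}X$ given $P_ZX=z$.
Then $e^{-U}=\rho_E$.
Put $u(y)=\rho(y)w(z+y)$.
The average of $\rho$ over $z$ is the isotropic density $f_{E'}$.
By Jensen's inequality and \eqref{eq:doubling},
$$ \E_z\|\rho\|_\infty^{-1/2}\ls\E_z\int\sqrt\rho\ls\int\sqrt{f_{E'}}\ls2^\ell\|f_{E'}\|_\infty^{-1/2}\ls(2e)^\ell. $$
Also, $z+E'$ meets $D$ with probability at least $\mu(D)$.
By \eqref{eq:w} and Markov's inequality, with probability at least $1-3e^{-\ell}$ over $(E',z)$, the plane $z+E'$ meets $D$ and
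\begin{equation}\label{eq:z-good}
 \|\rho\|_\infty\gr c^\ell,\qquad\int_{E'}\rho(y)w(z+y)^2\,dy\ls C^\ell\eta^2e^{-c\eta^2n}.
\end{equation}
Fix such a pair, and move the origin of $E'$ to a point where $\rho$ is maximal.
The corresponding point of $F$ lies in $D$, and there $\nabla V$ is orthogonal to $E'$.
Hence \eqref{eq:Taylor} gives
\begin{equation}\label{eq:rho-lower}
 \rho(y)\gr\|\rho\|_\infty e^{-L|y|^2/2}\qquad(L|y|^2\ls32n).
\end{equation}
For small $c_0$ we may integrate this over $\sqrt\ell B_{E'}$, and we find that $\|\rho\|_\infty\ls e^{L\ell/2}$.
It now follows from \eqref{eq:z-good} that
$$ \|u\|_1+\|u\|_2\ls C^\ell\eta e^{-c\eta^2n},\qquad\|\rho\|_1+\|\rho\|_2\ls C^\ell. $$

\smallskip\noindent\emph{Step 3: the choice of $E$.}
Given $F$, $E'$ and $z$, the subspace $E$ is still Haar-distributed in $E'$.
By Lemma~\ref{lem:Falconer}, with probability at least $1-2e^{-\ell}$,
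\begin{equation}\label{eq:E-good}
 \|u_E\|_{L_\infty}\ls C^\ell\eta e^{-c\eta^2n},\qquad\|\rho_E\|_{L_\infty}\ls C^\ell.
\end{equation}
Let $R\gr2$ be an absolute constant, to be fixed in Step 4 before $c_0$ is chosen.
Assume that $c_0$ is so small that $L(R^2+1)\ell\ls32n$.
Integrating \eqref{eq:rho-lower} over a ball of radius $\sqrt\ell$ in the fibre, we obtain
\begin{equation}\label{eq:marginal-lower}
 \rho_E(x)\gr c^\ell e^{-L|x|^2/2}\qquad(x\in E,\ |x|\ls R\sqrt\ell).
\end{equation}

By \eqref{eq:good} and Lemma~\ref{lem:extension}(a), the function $f_F(1+|\nabla V|^2+\|\nabla^2V\|_\op)$ is bounded by a multiple of $\sqrt{f_F}$.
Thus \eqref{eq:BL} applies to $\rho$, with $H=E'\ominus E$.
Let $v\in S_E$ and $h\in H$.
The definition of $w$, the convexity of $V$ and the inequality $|v+h|\gr1$ give
$$ \partial_v^2V\ls\lambda+\eta\lambda+w,\qquad\partial_{v+h}^2V\gr(\lambda-\eta\lambda-w)_+. $$
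Therefore
$$ |\partial_v^2U(x)-\lambda|\ls\eta\lambda+\frac{u_E(x)}{\rho_E(x)}. $$
By \eqref{eq:E-good} and \eqref{eq:marginal-lower}, for almost every $x$ with $|x|\ls R\sqrt\ell$ the last quotient is at most $C^\ell e^{LR^2\ell/2}\eta e^{-c\eta^2n}$.
This does not exceed $\eta\lambda$ if $c_0$ is small enough in terms of $R$.
Since $\nabla^2U$ is continuous,
\begin{equation}\label{eq:pinched}
 \|\nabla^2U(x)-\lambda I_E\|_\op\ls2\eta\lambda\qquad\text{for every }x\in R\sqrt\ell B_E.
\end{equation}

\smallskip\noindent\emph{Step 4: location of the mass.}
Let $x_0$ minimize $U$ on $R\sqrt\ell B_E$.
On this ball $\nabla^2U\succeq\frac\lambda2I_E$, so \eqref{eq:E-good} and \eqref{eq:marginal-lower} imply
$$ \frac\lambda4|x_0|^2\ls U(0)-U(x_0)\ls C\ell, $$
where $C$ does not depend on $R$.
Fix $R$ so large that this forces $|x_0|\ls(R-1)\sqrt\ell$.
Then $x_0$ is the global minimizer of $U$, and \eqref{eq:pinched} holds on $B=x_0+\sqrt\ell B_E$.
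Outside $B'=x_0+\frac12\sqrt\ell B_E$, convexity gives $U\gr U(x_0)+\lambda\ell/16$.
By \eqref{eq:level}, and because $k/\ell$ is small,
\begin{equation}\label{eq:outside}
 \int_{E\setminus B'}e^{-U}\ls2^ke^{-\lambda\ell/32}\ls e^{-c\ell}.
\end{equation}
This proves (i).

\smallskip\noindent\emph{Step 5: the transport map.}
Translate $x_0$ to the origin and write $U(x)=U(0)+\frac\lambda2|x|^2+\phi(x)$.
On $B$ we have
$$ \|\nabla^2\phi\|_\op\ls2\eta\lambda,\qquad|\nabla\phi(x)|\ls2\eta\lambda|x|,\qquad|\phi(x)|\ls\eta\lambda|x|^2. $$
Fix a smooth function $\chi$ which equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$, and put
$$ \widetilde U(x)=U(0)+\frac\lambda2|x|^2+\chi\left(\frac{|x|}{\sqrt\ell}\right)\phi(x), $$
where the last term is taken to be zero outside $B$.
The cutoff has gradient at most $C/\sqrt\ell$, and its Hessian has operator norm at most $C/\ell$.
Hence $\|\nabla^2\widetilde U-\lambda I_E\|_\op\ls C\eta\lambda$ on all of $E$.
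Choose $C_0$ so that this bound is at most $\eps\lambda/2$.

Let $\nu$ be the probability measure with density proportional to $e^{-\widetilde U}$.
The function $\widetilde U$ is convex and agrees with $U$ on $B'$, so \eqref{eq:outside} holds for $\nu$ as well.
The total variation distance between $\nu$ and $e^{-U}dx$ is therefore at most $2e^{-c\ell}$.
Let $T$ be the Brenier map from the law of $\lambda^{-1/2}G_E$ to $\nu$; its inverse is the Brenier map in the opposite direction.
By Caffarelli's theorem, the Lipschitz constants of $T$ and $T^{-1}$ are at most $(1-\eps/2)^{-1/2}$ and $(1+\eps/2)^{1/2}$.
Both are at most $1+\eps$, which proves (ii).

The events excluded along the way have total probability at most $e^{-n}+5e^{-\ell}$, and the proof is complete.
\end{proof}

\appendix
\section{Examples}\label{appendix}

\begin{example}\label{ex:sharp}
We verify the optimality statement in Theorem~\ref{th:integral}.
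Let $f$ be the centered Gaussian density whose covariance $\Sigma$ has the eigenvalue $(d+1)/n$ on a subspace $W$ of dimension $d+1$, and the eigenvalue $1$ on $W^\perp$.
Every $F$ of codimension $d$ meets $W$ non-trivially.
Hence
$$ \|\nabla^2\ln f_F\|_\op=\|(\Sigma|_F)^{-1}\|_\op\gr\frac n{d+1}. $$
The Schur complement formula gives
$$ \frac{f_F(0)}{f(0)}=2^{-d/2}\,\frac{\int f_F^2}{\int f^2}=(2\pi)^{d/2}\det\big(\Sigma^{-1}|_{F^\perp}\big)^{-1/2}. $$
The expectation of $d^{-1}\tr(\Sigma^{-1}|_{F^\perp})$ is $n^{-1}\tr\Sigma^{-1}\ls2$.
By the arithmetic-geometric mean inequality and Jensen's inequality, the displayed ratio has expectation at least $\pi^{d/2}$.
So in neither \eqref{eq:integral} nor \eqref{eq:even} can the constant be smaller than $(\pi n/(d+1))^{d/2}$.
\end{example}

\begin{example}\label{ex:conditioning}
Let $X$ have independent symmetric exponential coordinates of variance one.
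Fix $0<\eta<1$ and let $E$ be any subspace of dimension at least $\eta n$.
Some coordinate vector $e_i$ satisfies $|P_Ee_i|^2\gr\eta$, so the unit vector $\theta=P_Ee_i/|P_Ee_i|$ has $\theta_i\gr\sqrt\eta$.
By symmetry and independence, for both choices of sign,
$$ \Pp\{\pm\langle P_EX,\theta\rangle\gr\sqrt n\}\gr\frac12\Pp\{X_i\gr\sqrt{n/\eta}\}=\frac14e^{-\sqrt{2n/\eta}}. $$
For an $\eta^{-1}$-Lipschitz image of $G_E$, Gaussian concentration bounds one of the two corresponding probabilities by $e^{-\eta^2n/2}$.
When $n$ is large in terms of $\eta$, the total variation distance from the law of $P_EX$ to every such image is thus at least $\frac18e^{-\sqrt{2n/\eta}}$.
This is not exponentially small in $n$, so the conditioning in Theorem~\ref{th:qs} cannot be omitted.
\end{example}

\bigskip

\noindent{\bf Keywords:} log-concave measures, random marginals, section functions, quotient of subspace theorem, central limit theorem, plane transform.

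\smallskip

\noindent{\bf 2020 Mathematics Subject Classification:} Primary 52A23; Secondary 44A12, 46B07, 60E15, 60F05.

\end{document}
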